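# The Price of Local Information: Dimension Thresholds for Mixtures of $g$-Priors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $g$-prior of Li and Clyde for generalized linear models takes its covariance from the observed information at each model's maximum likelihood estimate. This yields closed form approximate Bayes factors, known as CHIC, but uses the responses twice. We ask how many candidate predictors $p$ this construction can tolerate. Consider logistic regression with normal predictors, a hyper-$g/n$ prior, and a Beta-Binomial$(1,1)$ prior on all $2^p$ models. When the null model is true, we prove that its posterior probability under CHIC drops from one to zero at $p^2=n\log n$. Exact integration only postpones the drop, to $p^3=\frac23n^2\log n$, whereas the $g$-prior based on null information remains consistent at that scale. Just beyond each threshold, the posterior includes nearly all of the noise variables. The thresholds do not depend on the event rate or the predictor correlations. For other bounded responses they are determined by the second derivative of the variance function. We give the corresponding threshold for test-based Bayes factors and a closed form criterion that has neither transition. We also show that, for every fixed true logistic model, CHIC under the hyper-$g/n$ prior fails before the data become separated.

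## 1 Introduction

Mixtures of $g$-priors are a standard default for Bayesian variable selection. Liang et al. (2008) observed that the hyper-$g$ prior is inconsistent when the null model is true, and proposed the hyper-$g/n$ prior as a remedy. To carry such priors over to generalized linear models (GLMs), one must decide where to evaluate the information matrix. Sabanés Bové and Held (2011) and Held et al. (2015) use the null model. Hansen and Yu (2003), Wang and George (2007) and Li and Clyde (2018) use the maximum likelihood estimate (MLE).

Li and Clyde combine the second choice with a quadratic expansion of the log likelihood to obtain their confluent hypergeometric information criteria (CHIC). They establish consistency for fixed $p$ and recommend the hyper-$g/n$ and benchmark priors. Their methods also perform well in the recent comparison of Sekulovski et al. (2025). Yet in one of their logistic simulations, with 5 active predictors out of 100, the hyper-$g/n$ prior selects 99 predictors on average.

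Existing theory for growing $p$ does not cover this behavior. Barber et al. (2016) study Laplace approximations over models of restricted size. Lee et al. (2024) prove consistency for a prior that uses the information at the MLE, but they center it at the MLE, and they cap and penalize the model size. For a single model, Laplace approximations are known to deteriorate with the dimension (Shun and McCullagh, 1995; Katsevich and Katsevich, 2026). The scale $p\asymp n^{2/3}$ is also familiar from the breakdown of classical tests (Portnoy, 1988; Fan et al., 2019; Chardon et al., 2026). These results concern one fit at a time, and do not determine when a posterior on $2^p$ models loses the true one.

In this article we locate that point, including its constant, and separate the effect of the approximation from that of the data-dependent prior. To our knowledge, neither inconsistency has been established before.

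Section 2 defines the Bayes factors and identifies the quantity that governs their differences. Section 3 states the thresholds. Section 4 relates the results to the simulation above, and Section 5 discusses implications and limitations. All proofs are in the Appendix.

## 2 $g$-Priors and Their Bayes Factors

We consider GLMs with canonical link, in which $Y_i$ has density $\exp\{Y_i\eta_i-b(\eta_i)\}$ with respect to a fixed nondegenerate measure of bounded support. Binary and Binomial logistic regression are the main examples. Under a model $\mathcal M$ with $k=p_{\mathcal M}$ predictors,
$$\boldsymbol\eta=\mathbf 1_n\alpha+\mathbf X_{\mathcal M}\boldsymbol\beta_{\mathcal M}.$$
The null, full and true models are $\mathcal M_\emptyset$, $\mathcal M_F$ and $\mathcal M_T$.

Throughout, the rows of $\mathbf X$ are i.i.d. normal. Their mean and positive definite covariance are arbitrary and may vary with $n$. The intercept has a flat prior. The models have the Beta-Binomial$(1,1)$ prior, with mass $(p+1)^{-1}\binom pk^{-1}$ on each model of size $k$. In every result below, all MLEs exist with probability tending to one.

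### 2.1 Five Bayes Factors

Let $\mathcal J_n(\hat\alpha_{\mathcal M})$ be the observed information for $\alpha$ at the MLE. Let $\mathcal J_n(\hat{\boldsymbol\beta}_{\mathcal M})$ be that for $\boldsymbol\beta_{\mathcal M}$ after adjusting for $\alpha$, and let $\mathcal J^0_{\mathcal M}$ be the same matrix evaluated at the null fit. The local and null-based $g$-priors are
$$\boldsymbol\beta_{\mathcal M}\sim \mathrm N\big(\mathbf 0,\,g\,\mathcal J_n(\hat{\boldsymbol\beta}_{\mathcal M})^{-1}\big)\qquad\text{and}\qquad\boldsymbol\beta_{\mathcal M}\sim \mathrm N\big(\mathbf 0,\,g\,(\mathcal J^0_{\mathcal M})^{-1}\big).$$
We write $\mathrm{BF}^L$ and $\mathrm{BF}^N$ for their Bayes factors against $\mathcal M_\emptyset$, computed by exact integration.

Let $z$, $Q$ and $R$ be the deviance, Wald and score statistics for testing $\mathcal M_\emptyset$ against $\mathcal M$. Put
$$u=\frac1{1+g},\qquad t=1-u,\qquad G_k(g,x)=u^{k/2}e^{tx/2}.$$
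Given $g$, CHIC is
$$\mathrm{BF}^C=\left[\frac{\mathcal J_n(\hat\alpha_{\mathcal M_\emptyset})}{\mathcal J_n(\hat\alpha_{\mathcal M})}\right]^{1/2}u^{k/2}\exp\left\{\frac{z-uQ}2\right\}.\tag{1}$$
The test-based Bayes factor (Hu and Johnson, 2009; Held et al., 2015) is $\mathrm{BF}^T=G_k(g,z)$. We also introduce the adjusted version
$$\mathrm{BF}^A=G_k\big(g,(2z+Q)/3\big).$$
Each of the five is integrated against a prior on $g$ to give posterior model probabilities.

### 2.2 Curvature of the Variance Function

Suppose that $\mathcal M_T=\mathcal M_\emptyset$, with a fixed mean $\mu^*$. For the variance function $V$ of the family, define
$$\omega=-\tfrac12V''(\mu^*)=\tfrac12\big(\text{skewness}^2-\text{excess kurtosis}\big),\qquad\omega_+=\max(\omega,0).$$
For Binomial responses with $m$ trials, $\omega=1/m$ at every $\mu^*$. Pearson's inequality between skewness and kurtosis gives $\omega\le1$, with equality only for two-point responses.

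Let $\mathbf s$ be the null score standardized by $(\mathcal J^0_{\mathcal M})^{-1/2}$, so that $R=\|\mathbf s\|^2$. The relative loss of information at the MLE is
$$\mathbf A=\mathbf I-(\mathcal J^0_{\mathcal M})^{-1/2}\mathcal J_n(\hat{\boldsymbol\beta}_{\mathcal M})(\mathcal J^0_{\mathcal M})^{-1/2}.$$

**Proposition 1.** *Let $\mathcal M_T=\mathcal M_\emptyset$, and take a nonrandom model with $n^{1/2}\le k\le n^\nu$ for some $\nu<1$. Up to errors $o_P(k^2/n)$,*
$$z=R+\frac{\omega k^2}{2n},\qquad Q=R-\frac{\omega k^2}{n}.$$
*If $k\ge n^{2/3}$, then to the same accuracy $\mathbf s^T\mathbf A\mathbf s=3\omega k^2/n$ and $\operatorname{tr}\mathbf A=\omega k^2/n$.*

For $\omega>0$, the information therefore falls three times as much along the score as in an average direction. The local prior is stretched along the direction in which the noise happens to point.

## 3 Model Selection Consistency

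The first two theorems use the following condition, which the hyper-$g/n$ prior satisfies.

**(H)** The density of $g$ is $\pi(g/n)/n$, where $\pi$ is a fixed bounded density that is bounded away from zero near the origin.

### 3.1 CHIC

**Theorem 1.** *Let $\mathcal M_T=\mathcal M_\emptyset$, assume (H), and let $p\le n^\nu$ for some $\nu<1$. Use $\mathrm{BF}^C$, and set*
$$c_n=\frac{\omega_+\,p^2}{n\log n}.$$

1. *If $p^2=O(n\log n)$ and $\limsup c_n<1$, then $p(\mathcal M_\emptyset\mid\mathbf Y)\to1$ in probability.*
2. *If $\liminf c_n>1$, then $p(\mathcal M_\emptyset\mid\mathbf Y)\to0$ in probability.*
3. *If $\liminf c_n>1$ and $c_n$ is bounded, then for each $\zeta_0>0$ the posterior probability of $\{p_{\mathcal M}>(1-\zeta_0)p\}$ tends to one in probability.*

The proof is in Appendix A.5. The growth condition in part 1 is automatic when $\omega>0$.

The constant has an informal explanation. At $g=0$ an exact Bayes factor equals one, but (1) is about $e^{(z-Q)/2}\approx\exp\{3\omega k^2/(4n)\}$. The data cannot distinguish $g\lesssim p^{-1/2}$ from zero, and these values have prior mass of order $1/(n\sqrt p)$. Each of the $p$ model sizes has as much prior weight as the null model. The odds against the null are thus roughly $(\sqrt p/n)\exp\{3\omega p^2/(4n)\}$.

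### 3.2 Exact and Test-Based Bayes Factors

The other four Bayes factors equal one at $g=0$. We attach a constant $\sigma$ to each.

| Bayes factor | $\sigma$ | Threshold for binary responses |
|---|---|---|
| Local prior, $\mathrm{BF}^L$ | $1$ | $p^3=\frac23n^2\log n$ |
| Test-based, $\mathrm{BF}^T$ | $1/4$ | $p^3=\frac{32}3n^2\log n$ |
| Null-based prior, $\mathrm{BF}^N$ | $0$ | none with $p^3=O(n^2\log n)$ |
| Adjusted, $\mathrm{BF}^A$ | $0$ | none with $p^3=O(n^2\log n)$ |

**Theorem 2.** *For each of these four Bayes factors, all three parts of Theorem 1 hold with*
$$c_n=\frac{3\sigma^2\omega_+^2\,p^3}{2n^2\log n},$$
*and with $p^3=O(n^2\log n)$ as the growth condition in part 1.*

The proof is in Appendix A.6. Informally, for small $g$ the log Bayes factor of a large model is about $\sigma\omega gk^2/n-kg^2/4$, whose maximum is $\sigma^2\omega_+^2k^3/n^2$.

The Bayes factors $\mathrm{BF}^L$ and $\mathrm{BF}^N$ involve no approximation and differ only in where the information is evaluated. The failure of $\mathrm{BF}^L$ is therefore caused by the data-dependent covariance, and more accurate integration cannot remove it.

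### 3.3 Other Priors on $g$

Li and Clyde group the hyper-$g/n$ prior with the other priors under which $g$ is of order $n$. With growing $p$, that group splits according to the mass placed on small $g$.

**Proposition 2.** *Let $\mathcal M_T=\mathcal M_\emptyset$ and $p\le n^\nu$ for some $\nu<1$. Suppose that, for a constant $C$, the prior on $g$ in every model of size $k$ satisfies $\mathbb E(u^{k/2})\le(Ck/n)^{k/2}$. Then $p(\mathcal M_\emptyset\mid\mathbf Y)\to1$ in probability under all five Bayes factors.*

The proof is in Appendix A.7. The robust and intrinsic priors satisfy the condition because $u\le(k+1)/(n+1)$. The Beta-prime, benchmark, ZS adapted and CH$(a,b=n,s=0)$ priors satisfy it by the formulas for Beta and Gamma moments. These priors are defined in Table 1 of Li and Clyde (2018).

### 3.4 When MLEs Barely Exist

We now allow a signal. Consider binary logistic regression in which $\mathcal M_T$, its coefficients and the law of its predictors are fixed, while $p/n\to\kappa$. Let $\eta^*$ be the true linear predictor, $\tilde Y=2Y-1$, and $h$ the binary entropy in nats. With $N$ an independent standard normal variable, define
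$$H=\mathbb E\,h\{b'(\eta^*)\},\qquad\kappa_c=\min_{t_0,t_1}\mathbb E\,(N-t_0\tilde Y-t_1\tilde Y\eta^*)_+^2 .$$
Candès and Sur (2020) prove that the probability that the full MLE exists tends to one if $\kappa<\kappa_c$ and to zero if $\kappa>\kappa_c$.

**Theorem 3.** *Suppose that the prior on $g$ in the full model satisfies $n^{-1}\log\mathbb E(u^{p/2})\to-P(\kappa)$ whenever $p/n\to\kappa\in(0,1)$, where $P$ is continuous and $P(\kappa_c)<H$. Then there are $\kappa_1<\kappa_c$ and $c>0$ such that, for each $\kappa\in(\kappa_1,\kappa_c)$, CHIC gives*
$$p(\mathcal M_T\mid\mathbf Y)\le e^{-cn}\,p(\mathcal M_F\mid\mathbf Y)$$
*with probability tending to one. The conclusion also holds for local empirical Bayes (EB), which maximizes (1) over $g$ in each model.*

The proof is in Appendix A.8. Near separation both the residual deviance and $Q$ are small relative to $n$, a high-dimensional form of the effect described by Hauck and Donner (1977).

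The hyper-$g$ and hyper-$g/n$ priors have $P=0$, so they fail for every fixed true model.

## 4 Examples

The exponent $P$ is found by maximizing $u^{p/2}$ times the prior density on the exponential scale. The table compares it with the average selected model size reported by Li and Clyde for logistic regression. Their setting has $n=500$, $p=100$, $p_{\mathcal M_T}=5$, independent predictors and the Beta-Binomial prior.

| Prior | $2P(\kappa)$ | $P(0.2)$ | $P(0.5)$ | Reported size |
|---|---|---|---|---|
| Hyper-$g$, hyper-$g/n$ | $0$ | 0 | 0 | 100, 99 |
| Robust | $\kappa\log(1/\kappa)$ | 0.16 | 0.17 | 21 |
| Intrinsic | $\kappa\log(1+1/\kappa)$ | 0.18 | 0.27 | 14 |
| Beta-prime | $h(\kappa)$ | 0.25 | 0.35 | 5 |
| ZS adapted | $\kappa\log(e/\kappa)$ | 0.26 | 0.42 | 5 |
| CH, $b=n$ | $(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$ | 0.27 | 0.48 | 5 |

Under a balanced null, $\kappa_c=1/2$ and $H=\log2\approx0.69$, so Theorem 3 applies to every row.

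The reported sizes are ordered as $P$ suggests. This agreement is qualitative, since we have not shown that the simulated setting lies above $\kappa_1$. In the corresponding Poisson simulation, where $V''=0$, the hyper-$g/n$ prior selects 3 predictors on average.

As an indication of scale, the threshold of Theorem 1 for binary responses is about 56 predictors at $n=500$.

## 5 Conclusion

Evaluating the information at the MLE has two distinct costs. The closed form approximation loses consistency at order $(n\log n)^{1/2}$, and the prior itself loses it at order $(n^2\log n)^{1/3}$. Binary responses are the least favorable case for both.

With many predictors, these results favor the benchmark prior over the hyper-$g/n$ prior. If the hyper-$g/n$ prior is retained, $\mathrm{BF}^A$ avoids both transitions and needs only the two statistics that CHIC already uses. It works by reproducing the score statistic, and is thus related to the expansion at the null of Rossell et al. (2021).

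Our sharp thresholds require a true null model, normal predictors and bounded responses. We have not studied $\mathrm{BF}^A$ under alternatives. With a signal, Theorem 3 proves that an interval of failure exists, but its lower endpoint remains open.

## Appendix A: Auxiliary Results and Proofs

### A.1 Notation and the Profile Likelihood

In A.1–A.7 the null model is true. Let $q$ be a sequence with $\max(p,n^{1/2})\le q\le n^\nu$, increasing $\nu<1$ if necessary, and put $\delta=(q/n)^{1/2}$. Constants $c,C$ may change from line to line. The symbol $\tilde O$ hides a fixed power of $\log n$, so $\tilde O(\delta)=o(1)$. All bounds are uniform in $\mathcal M$ and $g$, for large $n$.

Write $\alpha_0=\hat\alpha_{\mathcal M_\emptyset}$, $b_j=b^{(j)}(\alpha_0)$, $\mathbf r=(\mathbf Y-\bar Y\mathbf 1)/\sqrt{b_2}$ and $\rho=\|\mathbf r\|^2$. We condition on $\mathbf Y$ and assume
$$|\alpha_0-\alpha^*|\le n^{-1/4},\qquad|\rho-n|\le\sqrt n\log n,$$
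where $\alpha^*$ is the true intercept. These hold with probability tending to one.

Define
$$B(\tau)=b(\alpha_0+\tau/\sqrt{b_2})-b(\alpha_0)-b_1\tau/\sqrt{b_2}.$$
Bounded support makes each derivative of $B$ bounded on $\mathbb R$. Also $B(0)=B'(0)=0$ and $B''(0)=1$. With $\gamma_j=B^{(j)}(0)$, we have $\omega_n:=(\gamma_3^2-\gamma_4)/2\to\omega$.

Let $S_{\mathcal M}\subset S\subset\mathbf 1^\perp$ be the centered column spaces of $\mathbf X_{\mathcal M}$ and $\mathbf X$. Their joint law is invariant under rotations of $\mathbf 1^\perp$, whatever the predictor covariance. Parameterize $\mathcal M$ by $\boldsymbol\eta=\alpha_0\mathbf 1+(a\mathbf 1+\mathbf f)/\sqrt{b_2}$ with $\mathbf f\in S_{\mathcal M}$. The profile log likelihood ratio is $\mathbf r^T\mathbf f-\psi(\mathbf f)$, where
$$\psi(\mathbf f)=\min_a\sum_iB(a+f_i).$$
Let $a(\mathbf f)$ be the minimizer and $d_i(\mathbf f)=B''(a(\mathbf f)+f_i)$. The function $\psi$ is convex, with
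$$\nabla^2\psi(\mathbf f)[\mathbf v,\mathbf v]=\sum d_iv_i^2-\Big(\sum d_iv_i\Big)^2\Big/\sum d_i.\tag{2}$$

In these coordinates $\mathbf s=\mathbf P_{\mathcal M}\mathbf r$, where $\mathbf P_{\mathcal M}$ projects onto $S_{\mathcal M}$. At the MLE $\hat{\mathbf f}$, the form (2) restricted to $S_{\mathcal M}$ is $\mathbf I-\mathbf A$, and $Q=\hat{\mathbf f}^T(\mathbf I-\mathbf A)\hat{\mathbf f}$. The local and null-based priors have covariances $g(\mathbf I-\mathbf A)^{-1}$ and $g\mathbf I$.

Let $\mathcal B=\{\mathbf f\in S:\|\mathbf f\|^2\le100q\}$. On $\mathcal B$ we have $\sum B'(f_i)=O(\|\mathbf f\|^2)$, and $\sum B''(a+f_i)\ge n/2$ for $|a|\le c$. Implicit differentiation gives $\nabla a[\mathbf v]=-\sum d_iv_i/\sum d_i$. Hence, on $\mathcal B$,
$$|a(\mathbf f)|\le C\|\mathbf f\|^2/n,\qquad\|\mathbf d(\mathbf f)-\mathbf d(\mathbf f')\|\le C\|\mathbf f-\mathbf f'\|,\qquad\sum d_i=n\{1+O(\delta)\}.\tag{3}$$

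Let $R_F$ be the score statistic of the full model. By invariance,
$$(R,\ R_F-R,\ \rho-R_F)/\rho\sim\text{Dirichlet}\Big(\frac k2,\frac{p-k}2,\frac{n-1-p}2\Big).\tag{4}$$
In particular, $\mathbb ER=k+o(\sqrt k)$ and $\operatorname{Var}R\le Ck$. For fixed $L\ge2$, the event
$$F=\{|R_F-p|\le L\sqrt p\}$$
therefore has probability at least $1-O(L^{-2})$. We let $L\to\infty$ at the end of each proof, and until then constants may depend on $L$. On $F$, every model has $R\le r_0:=p+L\sqrt p\le2q$.

### A.2 The Observed Information in Growing Dimension

We first give coarse bounds that hold for all models at once.

**Lemma 1.** *With probability tending to one:*

1. *$\big|\nabla^2\psi(\mathbf f)[\mathbf v,\mathbf v]-\|\mathbf v\|^2\big|\le\epsilon_n\|\mathbf v\|^2$ for all $\mathbf f\in\mathcal B$ and $\mathbf v\in S$, where $\epsilon_n=C\delta^2\log n$.*
2. *$|\sum f_i^3|\le C\|\mathbf f\|_\infty^3(nq\log n)^{1/2}$ for all $\mathbf f\in S$.*

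*Proof.* The space $S$ is the centered column space of a standard normal $n\times p$ matrix $\mathbf Z$, with rows $\mathbf z_i$ and row mean $\bar{\mathbf z}$. With probability tending to one, $\|\bar{\mathbf z}\|\le2\delta$ and the centered matrix has singular values in $[\sqrt n/2,2\sqrt n]$.

(1) Write $f_i=(\mathbf z_i-\bar{\mathbf z})^T\boldsymbol\beta$ and $v_i=(\mathbf z_i-\bar{\mathbf z})^T\boldsymbol\beta'$, with $\|\boldsymbol\beta\|\le20\delta$ and $\|\boldsymbol\beta'\|=1$. It suffices to bound the difference by $Cq\log n$.

Since $\sum v_i=0$, (3) shows that the last term of (2) is $O(q)$. Also $d_i=B''(\mathbf z_i^T\boldsymbol\beta)+O(\delta^2)$. By Cauchy–Schwarz,
$$\sum(d_i-1)v_i^2=\sum T_i+O(q),\qquad T_i=\{B''(\mathbf z_i^T\boldsymbol\beta)-1\}(\mathbf z_i^T\boldsymbol\beta')^2.$$
The linear term of $B''$ has zero contribution to $\mathbb ET_i$ by symmetry, so $\mathbb ET_i=O(\delta^2)$. From $|B''(x)-1|\le C\min(|x|,1)$ we get $\mathbb E|T_i|^j\le j!\,C^j\delta^2$ for $j\ge2$.

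Bernstein's inequality now gives $|\sum T_i|\le C(q+x)$ with probability at least $1-2e^{-x}$. Take $x=Cq\log n$ and a union bound over an $n^{-3}$-net of the pairs $(\boldsymbol\beta,\boldsymbol\beta')$. The sum is $O(n^{3/2})$-Lipschitz in the pair, so the bound extends to all pairs.

(2) Scale so that $\|\mathbf f\|_\infty=1$, which gives $\|\boldsymbol\beta\|\le2$. Let $\phi(x)$ be $x^3$ clipped to $[-1,1]$. Then $\sum f_i^3=\sum\phi(\mathbf z_i^T\boldsymbol\beta)+O(\sqrt{nq})$. Since $\phi$ is odd, bounded and Lipschitz, Hoeffding's inequality and the same net argument finish the proof. ∎

Let $\mathcal E$ be the intersection of $F$ with the event in Lemma 1. Let $h_i=(\mathbf P_{\mathcal M})_{ii}$ be the leverages. We call $\mathcal M$ *regular* if
$$\|\mathbf s\|_\infty=\tilde O(\sqrt{R/n}),\qquad\max_i|h_i-k/n|=\tilde O(\sqrt k/n),$$
$$\sum s_i^3=\tilde O(R\delta^3),\qquad\sum s_i^4=3R^2/n+\tilde O(R\delta^3).$$
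The logarithmic factors are fixed large enough for the next lemma.

**Lemma 2.** *Given $(R,R_F)$ with $R\le2q$, the model $\mathcal M$ is regular with probability at least $1-\exp(-\log^{10}n)$.*

*Proof.* The conditional law of $S_{\mathcal M}$ is invariant under rotations fixing $\mathbf 1$ and $\mathbf r$. Thus
$$\mathbf e:=\mathbf s/\sqrt R=\sqrt R\,\mathbf r/\rho+\sqrt{1-R/\rho}\;\mathbf w,$$
with $\mathbf w$ uniform on the unit sphere of $\{\mathbf 1,\mathbf r\}^\perp$. Represent $\mathbf w$ by projecting and normalizing a standard normal vector $\mathbf N$.

The following estimates hold with the stated probability, by normal tail bounds and Hoeffding's inequality after truncation at $\log^6n$. Since the $r_i$ are bounded and $n^{-1/2}\le\delta^2$,
$$\sqrt n\,e_i=N_i+c'r_i+\tilde O(\delta^2),\qquad c'=\sqrt{nR}/\rho=O(\delta),\qquad\max|N_i|=\tilde O(1).$$
The averages of $N_i^3$, $N_i^4-3$ and $r_iN_i^2$ are $\tilde O(n^{-1/2})$, the last because $\sum r_i=0$. So the third and fourth empirical moments of $\sqrt n\,e_i$ are $\tilde O(\delta^2)$ and $3+\tilde O(\delta)$. This gives the claims about $\mathbf s$.

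Finally, $S_{\mathcal M}$ is the orthogonal sum of the span of $\mathbf e$ and a uniformly distributed $(k-1)$-dimensional subspace of $\{\mathbf 1,\mathbf r\}^\perp$. Hence $h_i-e_i^2$ is $1+O(1/n)$ times a Beta$(\frac{k-1}2,\frac{n-1-k}2)$ variable. Chi-square tail bounds give the claim about $h_i$. ∎

**Lemma 3.** *On $\mathcal E$, every model has an MLE, with $\|\mathbf A\|\le\epsilon_n$ and $|z-R|+|Q-R|\le C\epsilon_nR$. For regular models, writing $\doteq$ for equality up to $\tilde O(R\delta^3)$,*
$$z\doteq R+\frac{\omega_nR^2}{2n},\qquad Q\doteq R-\frac{\omega_nR^2}n,\qquad\mathbf s^T\mathbf A\mathbf s\doteq\frac{3\omega_nR^2}n,$$
$$\operatorname{tr}\mathbf A=\frac{\omega_nkR}n+\tilde O\big\{(R+k)(\delta^3+n^{-1/2})\big\}.$$

*Proof.* On $S_{\mathcal M}$, put $D(\mathbf f)=\|\mathbf f\|^2/2-\psi(\mathbf f)$. By Lemma 1, on $\mathcal B$ we have $\|\nabla D\|\le\epsilon_n\|\mathbf f\|$ and $|D|\le\epsilon_n\|\mathbf f\|^2/2$.

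The concave function $\mathbf s^T\mathbf f-\psi(\mathbf f)$ vanishes at zero and is negative on the boundary of $\mathcal B$. So $\hat{\mathbf f}$ exists and lies in $\mathcal B$. The score equation $\hat{\mathbf f}=\mathbf s+\nabla D(\hat{\mathbf f})$ gives $\|\hat{\mathbf f}-\mathbf s\|\le C\epsilon_n\sqrt R$, and then
$$z=R+2D(\mathbf s)+O(\epsilon_n^2R),\qquad Q=R+2\mathbf s^T\nabla D(\mathbf s)-\mathbf s^T\mathbf A\mathbf s+O(\epsilon_n^2R).\tag{5}$$
This proves the first assertion.

Now let $\mathcal M$ be regular, and write $a=a(\mathbf s)$, $\tau_i=a+s_i$ and $d_i=d_i(\mathbf s)$. Then $\max|\tau_i|=\tilde O(\delta)$. Expanding $\sum B'(\tau_i)=0$ gives $na=-\gamma_3R/2+\tilde O(R\delta)$. Consequently, for nonnegative integer exponents,
$$\sum\tau_i^2\doteq R+\frac{\gamma_3^2R^2}{4n},\qquad\sum\tau_i^js_i^{3-j}\doteq-\frac{j\gamma_3R^2}{2n},\qquad\sum\tau_i^js_i^{4-j}\doteq\frac{3R^2}n.$$
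Terms of fifth order are $\doteq0$. Taylor expansion of $B$, $B'$ and $B''$ yields
$$\psi(\mathbf s)\doteq\frac R2-\frac{\omega_nR^2}{4n},\qquad\mathbf s^T\nabla\psi(\mathbf s)=\sum B'(\tau_i)s_i\doteq R-\frac{\omega_nR^2}n,$$
$$\sum d_is_i^2\doteq R+\frac{(3\gamma_4-\gamma_3^2)R^2}{2n},\qquad\sum d_is_i=\gamma_3R+\tilde O(R\delta),\tag{6}$$
and $\sum d_i=n-\omega_nR+\tilde O(R\delta)$.

By (3), $\|\mathbf d(\hat{\mathbf f})-\mathbf d(\mathbf s)\|=\tilde O(\delta^2\sqrt R)$. Cauchy–Schwarz shows that (6) remains true with $\mathbf d(\hat{\mathbf f})$. Substitution in (2) gives $\mathbf s^T\mathbf A\mathbf s$, and (5) then gives $z$ and $Q$.

For the trace, (2) gives $k-\operatorname{tr}\mathbf A=\sum h_id_i(\hat{\mathbf f})+O(R/n)$, since $\|\mathbf P_{\mathcal M}\mathbf d\|\le\|\mathbf d-\mathbf 1\|\le C\sqrt R$. Replacing $\hat{\mathbf f}$ by $\mathbf s$ costs $\tilde O(k\delta^3)$. Lastly, by the leverage bound,
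$$\sum h_i(d_i-1)=\frac kn\sum(d_i-1)+\tilde O\big(\sqrt{kR/n}\big),$$
which gives the stated trace. ∎

**Proof of Proposition 1.** Treat $\mathcal M$ as the full model, take $q=p=k$, and apply Lemmas 1–3 with $R=k+O_P(\sqrt k)$. ∎

### A.3 Bayes Factors for Fixed $g$

Write $G=G_k(g,R)$, $\theta=t(R+k)$ and $\theta_0=(n/q)\log^4n$.

**Lemma 4.** *The following hold on $\mathcal E$.*

1. *For every model, $\mathrm{BF}^C\le CGe^{C\epsilon_nR}$. For regular models,*
$$\log(\mathrm{BF}^C/G)=\frac{\omega_n(1+2u)R^2}{4n}+\tilde O(R\delta^3)+o(1).$$
2. *Each of the other Bayes factors lies in $[\mathrm{BF}^\circ,\mathrm{BF}^\circ+e^{-q}]$ for a quantity $\mathrm{BF}^\circ\le CGe^{C\epsilon_n\theta}$. If $\mathcal M$ is regular, $q\ge n^{2/3}$ and $\theta\le\theta_0$, then*
$$\log(\mathrm{BF}^\circ/G)=\frac{tR}n\big\{\sigma\omega_nk+O(|uR-k|)\big\}+O(1).\tag{7}$$

*Proof.* By (1) and (3), $\log(\mathrm{BF}^C/G)=(z-R)/2+u(R-Q)/2+o(1)$. Lemma 3 gives part 1.

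For $\mathrm{BF}^T$ and $\mathrm{BF}^A$, take $\mathrm{BF}^\circ=\mathrm{BF}$ and use $G_k(g,x)=Ge^{t(x-R)/2}$. Part 2 follows from Lemma 3, because $R=k+(uR-k)+tR$, while $\tilde O(\theta_0\delta^3)$ and $\theta_0^2/n$ tend to zero.

We now treat $\mathrm{BF}^L$. The same argument with $\mathbf A=\mathbf 0$ treats $\mathrm{BF}^N$.

*The intercept.* Integrating over $a$ multiplies the profile likelihood ratio by $\Lambda(\mathbf f)=I(\mathbf f)/I(\mathbf 0)$, where
$$I(\mathbf f)=\int\exp\Big\{\psi(\mathbf f)-\sum B(a+f_i)\Big\}\,da.$$
For $\mathbf f\in\mathcal B$, the second derivative of the sum in $a$ is at most $Cn$ everywhere and at least $n/2$ for $|a|\le c$. By convexity $I(\mathbf f)\asymp n^{-1/2}$, so $\Lambda\asymp1$ on $\mathcal B$. For general $\mathbf f$, the integrand is at most one and decays at exponential rate at least $cn$ outside $|a|\le\|\mathbf f\|+1$. Hence $\Lambda(\mathbf f)\le C\sqrt n(1+\|\mathbf f\|)$.

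*Outside $\mathcal B$.* Convexity gives $\psi(\mathbf f)\ge4\sqrt q\|\mathbf f\|$ there. So $\Lambda e^{\mathbf s^T\mathbf f-\psi}\le e^{-q}$, and this region contributes at most $e^{-q}$. Let $\mathrm{BF}^\circ$ be the contribution of $\mathcal B$.

*Inside $\mathcal B$.* Put $\boldsymbol\Omega=t(\mathbf I-u\mathbf A)^{-1}$. Completing the square gives
$$\mathrm{BF}^\circ=\tilde G\;\mathbb E_{\mathbf f}\big[e^{D(\mathbf f)}\Lambda(\mathbf f)1_{\mathcal B}\big],\qquad\mathbf f\sim\mathrm N(\boldsymbol\Omega\mathbf s,\boldsymbol\Omega),$$
$$\tilde G=u^{k/2}\left\{\frac{\det(\mathbf I-\mathbf A)}{\det(\mathbf I-u\mathbf A)}\right\}^{1/2}e^{\mathbf s^T\boldsymbol\Omega\mathbf s/2}.$$
The logarithm of the determinant ratio is $-\int_u^1\operatorname{tr}\{\mathbf A(\mathbf I-x\mathbf A)^{-1}\}\,dx$. Therefore
$$\log(\tilde G/G)=\frac t2\big(u\,\mathbf s^T\mathbf A\mathbf s-\operatorname{tr}\mathbf A\big)+O(\epsilon_n^2\theta).\tag{8}$$
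This is $O(\epsilon_n\theta)$. Since $\|\boldsymbol\Omega\|\le2t$, the normal moment generating function gives $\mathbb E_{\mathbf f}e^{\epsilon_n\|\mathbf f\|^2}\le e^{C\epsilon_n\theta}$. The general bound follows.

Under the additional conditions, Lemma 3 turns (8) into $\omega_ntR(3uR-k)/(2n)+o(1)$, which has the form (7). It remains to show that the expectation is of order one.

Each $f_i$ has variance at most $2th_i$ and mean $ts_i+O(t\epsilon_n\sqrt{Rh_i})$. By regularity and $\epsilon_n^2\theta_0\to0$, its mean and standard deviation are $\tilde O(\sqrt{\theta_0/n})$. Thus $\|\mathbf f\|_\infty=\tilde O(q^{-1/2})$ outside a set of probability $\exp(-\log^{10}n)$. Such $\mathbf f$ lie in $\mathcal B$. Taylor expansion, (3) and Lemma 1(2) give
$$D(\mathbf f)=-\frac{\gamma_3}6\sum f_i^3+O(n\|\mathbf f\|_\infty^4)=\tilde O(\sqrt n/q)=o(1).$$
By Cauchy–Schwarz and $\epsilon_n\theta_0=O(\log^5n)$, the exceptional set contributes $o(1)$. ∎

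### A.4 A Change of Measure

We bound the sum over models by its first moment on $F$. Truncated moments of likelihood ratios are a standard device in signal detection (Ingster and Suslina, 2003). Let $\xi\sim\chi^2_k$ and $\xi'\sim\chi^2_{p-k}$ be independent, and put $W=r_0-\xi-\xi'$.

**Lemma 5.**

1. *For every function $\phi\ge0$,*
$$\mathbb E\big[G\,\phi(R)1_F\big]\le3\,\mathbb E\big[\phi\{(1+g)\xi\}\,1\{g\xi\le W\}\big].$$
2. *Assume (H). Let $0\le\lambda\le p^{-1/2}$ and $0\le\lambda'\le1$, with $\lambda'^2p=O(\log n)$. Put $\ell=1$ for $k\ge3$ and $\ell=1/4$ for $k\le2$. With $g$ drawn independently from its prior,*
$$\mathbb E\big[e^{\lambda\xi+\lambda'W}1\{g\xi\le W\}\big]\le n^{o(1)}\Big(\frac{\sqrt p}{nk}\Big)^{\ell}e^{\lambda k+\lambda'^2p}.$$

*Proof.* (1) By (4), the density of $(R,R_F)$ relative to that of $(\xi,\xi+\xi')$ depends only on the second coordinate $x$. It is proportional to $e^{x/2}(1-x/\rho)^{(n-3-p)/2}$.

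On the window $|x-p|\le L\sqrt p$, its logarithmic derivative is $O(n^{-1/2}\log n)$, so it is constant up to a factor $1+o(1)$. The window has $\chi^2_p$ probability at least $1/2$, so the ratio is at most 3 there. Finally, $G_k(g,\cdot)$ is the density of $(1+g)\xi$ relative to that of $\xi$, and $(1+g)\xi+\xi'\le r_0$ means $g\xi\le W$.

(2) The prior probability of $g\le W/\xi$ is at most $\{CW_+/(n\xi)\}^\ell$, and $W_+^\ell\le p^{\ell/2}e^{W/\sqrt p}$. With $y=\lambda'+p^{-1/2}$,
$$\mathbb E\big[\xi^{-\ell}e^{\lambda\xi+yW}\big]=e^{yr_0}\,\mathbb E(\xi^{-\ell})\,(1+2y-2\lambda)^{\ell-k/2}(1+2y)^{-(p-k)/2}.$$
Since $(1+2x)^{-1/2}\le e^{-x+x^2}$ for $x\ge0$, this is at most $Ck^{-\ell}\exp(\lambda k+yL\sqrt p+y^2p)$. The claim follows from $yL\sqrt p+y^2p=\lambda'^2p+O(\sqrt{\log n})$. ∎

Define
$$O_m=\sum_{k=1}^m\binom pk^{-1}\sum_{p_{\mathcal M}=k}\mathbb E_g\,\mathrm{BF}_{\mathcal M},$$
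where $\mathbb E_g$ averages over the prior on $g$. Then $p(\mathcal M_\emptyset\mid\mathbf Y)=1/(1+O_p)$, and the posterior probability of $\{p_{\mathcal M}\le m\}$ is $(1+O_m)/(1+O_p)$.

For the lower bounds, fix a small $\zeta>0$. Call a model *typical* if it is regular, $k\ge(1-\zeta)p$, and $|R-k|\le\sqrt k\log^{1/4}n$. By Lemma 2 and Chebyshev's inequality, each model with $k\ge(1-\zeta)p$ is typical with probability $1-o(1)$, uniformly. Markov's inequality, applied to the weight of the other models of these sizes, gives
$$\sum_{\mathcal M\text{ typical}}\binom p{p_{\mathcal M}}^{-1}\ge\frac{\zeta p}2\tag{9}$$
with probability tending to one. We also use, for $t\le1/2$,
$$\log G=t(R-k)/2-kt^2/4+O(kt^3).\tag{10}$$

### A.5 Proof of Theorem 1

*Upper bound.* Suppose $p^2=O(n\log n)$ and take $q=\max(p,n^{1/2})$. On $\mathcal E$ we have $\epsilon_nR=O(\log^2n)$. By Lemmas 2, 4(1) and 5(1), irregular models contribute $o(1)$ to $\mathbb E[O_p1_{\mathcal E}]$.

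For regular models, $\tilde O(R\delta^3)=o(1)$. Hence $\mathrm{BF}^C\le CGe^{\lambda R}$ with $\lambda=3(\omega_n)_+r_0/(4n)$, and $\lambda\sqrt p\to0$. After the change of measure, $R=\xi+g\xi\le\xi+W$. Apply Lemma 5 with $\lambda'=\lambda$ and sum over $k$. The terms $k\le2$ are $o(1)$, and $\sqrt p\le n^{1/4+o(1)}$. This gives
$$\mathbb E[O_m1_{\mathcal E}]\le o(1)+n^{\frac34(c_nm/p-1)+o(1)}.\tag{11}$$
Taking $m=p$ and applying Markov's inequality proves part 1.

*Lower bound.* Suppose $\liminf c_n>1$ and take $q=p$. The set $\{t\le p^{-1/2}\}$ has prior mass at least $c/(n\sqrt p)$. On this set, (10) and Lemma 4(1) show that every typical model has
$$\log\mathrm{BF}^C\ge(1-3\zeta)\,\frac{3\omega p^2}{4n}.$$
So whenever $\mathcal E$ and (9) hold,
$$O_p\ge c\,n^{\frac34\{(1-3\zeta)c_n-1\}}.\tag{12}$$
Choosing $\zeta$ small proves part 2.

For part 3, take $m=\lfloor(1-\zeta_0)p\rfloor$ and also require $3\zeta<\zeta_0$. Then (11) and (12) give $(1+O_m)/(1+O_p)\to0$ in probability. ∎

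### A.6 Proof of Theorem 2

*Upper bound.* Suppose $p^3=O(n^2\log n)$ and take $q=\max(p,n^{2/3})$. The terms $e^{-q}$ in Lemma 4 contribute at most $pe^{-q}$. Fix a small $\zeta>0$. Call $(\mathcal M,g)$ *exceptional* if $\mathcal M$ is irregular, or $\theta>\theta_0$, or $|uR-k|>\zeta q$.

After the change of measure, $uR=\xi$ and $tR=g\xi\le W$. If $\xi\ge k/2$, then $tk\le2g\xi$. In all cases, therefore,
$$\theta\le\Theta:=3W+k\,1\{\xi<k/2\}.$$
We have $\mathbb Ee^{yW}\le e^{yL\sqrt p+y^2p}$ for $y\ge0$, and $\Pr(\xi<k/2)\le e^{-ck}$. By Cauchy–Schwarz, $\mathbb Ee^{y\Theta}\le Ce^{Cy^2q}$ for $0\le y\le c$.

Now $\epsilon_n^2q=O(\log^3n)$, $\theta_0/q\to0$ and $\theta_0^2/q\ge c\log^7n$. Hence
$$\mathbb Ee^{C\epsilon_n\Theta}\le e^{O(\log^3n)},\qquad\Pr(\Theta>\theta_0)\le Ce^{-c\log^7n}.$$
Also $\Pr(|\xi-k|>\zeta q)\le2e^{-c\zeta^2q}$. Combine these estimates by Cauchy–Schwarz with Lemma 2 and the general bound of Lemma 4(2). Exceptional pairs then contribute at most $pe^{-c\log^7n}=o(1)$ to $\mathbb E[O_p1_{\mathcal E}]$.

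For the other pairs, (7) gives
$$\mathrm{BF}^\circ\le CGe^{\lambda_ktR},\qquad\lambda_k=(\sigma\omega_+k+C\zeta q)/n.$$
Here $\lambda_k^2p=\frac23c_n(k/p)^2\log n+O(\zeta\log n)$. Apply Lemma 5 with $\lambda=0$ and $\lambda'=\lambda_k$. For small $\zeta$ the terms $k\le2$ are $o(1)$. Since $\sqrt p\le n^{1/3+o(1)}$,
$$\mathbb E[O_m1_{\mathcal E}]\le o(1)+n^{\frac23\{c_n(m/p)^2-1\}+C\zeta+o(1)},\tag{13}$$
where $C$ does not depend on $\zeta$. Taking $m=p$ and $\zeta$ small proves part 1.

*Lower bound.* Suppose $\liminf c_n>1$ and take $q=p$. Put
$$K=\sigma\omega p^{3/2}/n,\qquad x_0=\min(K,\,K^{-1}\log^2n),$$
so that $K^2=\frac23c_n\log n$. Consider $t=2x/\sqrt p$ with $(1-\zeta)x_0\le x\le x_0$. These values satisfy $t=O(p/n)$ and have prior mass at least $cx_0/(n\sqrt p)$.

For typical models, $\theta=O(np^{-1}\log^2n)\le\theta_0$ and $|uR-k|=o(p)$. By (7), (10) and $x\le K$,
$$\log\mathrm{BF}^\circ\ge2(1-\zeta)^2xK-x^2-o(xK)\ge(1-5\zeta)\min(K^2,\log^2n).$$
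Together with (9), this gives
$$O_p\ge c\,x_0\,\frac{\sqrt p}n\exp\{(1-5\zeta)\min(K^2,\log^2n)\}.$$
If $K>\log n$, then $x_0\ge n^{-1/2}$ and the bound exceeds every fixed power of $n$. If $K\le\log n$, the bound is at least
$$c\,n^{\frac23\{(1-5\zeta)c_n-1\}}.\tag{14}$$
Choosing $\zeta$ small proves part 2.

For bounded $c_n$, compare (14) with (13) at $m=\lfloor(1-\zeta_0)p\rfloor$, taking $\zeta$ small relative to $\zeta_0$. This proves part 3. ∎

### A.7 Proof of Proposition 2

Take $q=\max(p,n^{1/2})$. Lemma 5(1) with $g=0$ gives $\Pr(\{R>Ck\log n\}\cap F)\le n^{-2k}$. A union bound shows that, outside an event of vanishing probability, on $\mathcal E$ all models satisfy $R\le Ck\log n$.

Since $\epsilon_n\log n\to0$, Lemma 4 then bounds each of the five Bayes factors by $CGe^k+e^{-q}$. By Lemma 5(1) and $\Pr(\xi\le x)\le(ex/k)^{k/2}$,
$$\mathbb E\big[G\,1\{R\le Ck\log n\}1_F\big]\le(Cu\log n)^{k/2}.$$
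The expectation of $O_p$ on this event is therefore at most $pe^{-q}+\sum_{k=1}^p(Ck\log n/n)^{k/2}$, which tends to zero. ∎

### A.8 Proof of Theorem 3

We use the following theorem of Gordon (1988). Let $T$ be a closed subset of the unit sphere of $\mathbb R^n$, with Gaussian width $w(T)=\mathbb E\sup_{\mathbf x\in T}\mathbf N^T\mathbf x$. If $\mathbf Z$ is an $m\times n$ standard normal matrix, then for $y>0$,
$$\Pr\Big\{\min_{\mathbf x\in T}\|\mathbf Z\mathbf x\|\le\sqrt{m-1}-w(T)-y\Big\}\le e^{-y^2/2}.$$

Let $v_i=|Y_i-\hat\mu_i|$ be the absolute residuals of the full model.

**Lemma 6.** *For each $\zeta>0$ there is $\kappa_1<\kappa_c$ such that, if $\kappa\in(\kappa_1,\kappa_c)$, then $\|\mathbf v\|^2\le\zeta n$ with probability tending to one.*

*Proof.* Condition on $(\mathbf Y,\mathbf X_{\mathcal M_T})$. Without changing the span of the intercept and the predictors, we may take the other $m=p-p_{\mathcal M_T}$ columns to be independent standard normal vectors. They remain so after their entries are multiplied by $\tilde Y_i$.

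By the score equations, $\mathbf v$ is orthogonal to these $m$ vectors, to $(\tilde Y_i)$ and to $(\tilde Y_i\eta_i^*)$. Let $T$ consist of all $\mathbf x/\|\mathbf x\|$ for which $\mathbf x\in[0,1]^n$, $\|\mathbf x\|^2\ge\zeta n$, and $\mathbf x$ satisfies the last two orthogonality constraints.

Let $U_i=N_i-t_0\tilde Y_i-t_1\tilde Y_i\eta_i^*$, with $(t_0,t_1)$ attaining $\kappa_c$. For such $\mathbf x$ and any $K>0$,
$$\frac{\mathbf N^T\mathbf x}{\|\mathbf x\|}=\frac{\mathbf U^T\mathbf x}{\|\mathbf x\|}\le\Big\{\sum\min(U_{i+},K)^2\Big\}^{1/2}+\frac{\sum(U_i-K)_+}{\sqrt{\zeta n}}.$$
Put $m_K=\mathbb E(U-K)_+$, which is positive because $U$ is unbounded above. Then $\mathbb E\min(U_+,K)^2\le\kappa_c-2Km_K$. Jensen's inequality and the law of large numbers give
$$\frac{w(T)}{\sqrt n}\le\sqrt{\kappa_c}-m_K\Big(\frac K{\sqrt{\kappa_c}}-\frac1{\sqrt\zeta}\Big)+o_P(1).$$
For $K>\sqrt{\kappa_c/\zeta}$, the constant on the right is at most $\sqrt{\kappa_1}$ for some $\kappa_1<\kappa_c$. If $\kappa>\kappa_1$, Gordon's theorem shows that, with probability tending to one, no element of $T$ is orthogonal to all $m$ normal vectors. ∎

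**Proof of Theorem 3.** By the score equations, the maximized log likelihood of the full model is $-\sum h(v_i)$. Weighted centering minimizes the weighted sum of squares, so
$$Q_{\mathcal M_F}\le\sum v_i(1-v_i)\log^2\frac{v_i}{1-v_i}.$$
The terms of both sums are at most $C\sqrt{v_i}$. By Lemma 6 and Jensen's inequality, both sums are at most $Cn\zeta^{1/4}$.

The maximized log likelihood of $\mathcal M_T$ is $-nH+o_P(n)$. Moreover, $\mathcal J_n(\hat\alpha_{\mathcal M_T})/n$ has a positive limit, while $\mathcal J_n(\hat\alpha_{\mathcal M_F})\le n/4$. In (1), use $u^{k/2}e^{-uQ/2}\le1$ for $\mathcal M_T$ and $e^{-uQ/2}\ge e^{-Q/2}$ for $\mathcal M_F$. This gives
$$\frac1n\log\frac{\mathbb E_g\mathrm{BF}^C_{\mathcal M_F}}{\mathbb E_g\mathrm{BF}^C_{\mathcal M_T}}\ge H-P(\kappa)-C\zeta^{1/4}-o_P(1).$$
For $\zeta$ small and $\kappa_1$ close enough to $\kappa_c$, the constant on the right is bounded away from zero on $(\kappa_1,\kappa_c)$. The full model has at least as much prior mass as $\mathcal M_T$, which proves the claim. For local EB, evaluating the full model at $g=0$ gives the same bound with $P=0$. ∎
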